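# How Many Indices Does a Sharp Oracle Inequality Need? Minimax Regret in Misspecified Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a predictor that depends on $k$ linear indices can compete with the best $s$-sparse $d$-index model in dimension $p$, when no multi-index model is assumed to be true. The integers $d\le k$ are fixed, the response is bounded and the covariates have bounded first moments. The benchmark has indices with exponential tails and a link function of Sobolev regularity $\alpha>d/2$. For $d\le s\le p/2$ and $\tau=s\log(ep/s)/n\le1$, the minimax regret is of order $n^{-2\alpha/(2\alpha+d)}+\tau^\gamma$, up to replacing $\log(ep/s)$ by $\log(pn)$ in the upper bound. Here $\gamma=1/2$ for $k=d$, $\gamma=2/3$ for all $d<k<2d$, and $\gamma=1$ for $k\ge2d$. The upper bounds follow from one oracle inequality with leading constant one. Its estimator adapts to $d$, $s$ and $\alpha$ in a compact range, but is not computationally efficient. If $\alpha>d$ and $s\log p=n^{o(1)}$, exactly $2d$ indices are needed for the rate of the well-specified model. For standard Gaussian covariates and $d\ge2$, this number is exactly $d+2$.

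## 1 Introduction

We observe i.i.d. copies $(\mathbf X_i,Y_i)_{i=1,\dots,n}$ of a pair $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$ and want to predict $Y$ from $\mathbf X$. With $F=\mathbb E[Y|\mathbf X=\cdot]$, the risk of a predictor $g$ is
$$R(g)=\mathbb E[(Y-g(\mathbf X))^2]=R(F)+\|g-F\|^2,$$
where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P^{\mathbf X})$. For large $p$, one often looks for a multi-index approximation
$$F(\mathbf x)\approx f(\Theta\mathbf x)\tag{1.1}$$
with a small active dimension $d$, a sparse matrix $\Theta\in\mathbb R^{d\times p}$ and a link function $f$ (Li, 1991).

Much of the theory assumes equality in (1.1) and concerns the row space of $\Theta$, see Hristache et al. (2001), Xia et al. (2002) and Dalalyan et al. (2008). Steffen (2023), extending Alquier and Biau (2013), removed this assumption. His PAC-Bayes estimator adapts to the active dimension, the sparsity and the regularity. Its excess risk is at most three times the approximation error plus a remainder of nearly optimal order. The factor three can be moved towards one by inflating the remainder.

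Under misspecification the approximation error does not vanish. A fixed factor above one then does not show that the estimator predicts as well as the best $d$-index model. For this we need a *sharp* oracle inequality, that is, a bound on the regret $R(\widehat F)-\inf_{\Theta,f}R(f(\Theta\cdot))$. Aggregation yields such bounds by averaging fitted models, but averaging increases the number of indices, which a dimension reduction is supposed to keep small.

We determine this trade-off. Call $g$ a *$k$-index function* if $g(\mathbf x)=h(A\mathbf x)$ for some $A\in\mathbb R^{k\times p}$ and some measurable $h$. A *$k$-index estimator* always returns such a function. Consider bounded responses, $s$-sparse matrices and links of regularity $\alpha>d/2$, under the moment and size conditions of Sections 2 and 3. Up to the argument of the logarithm, the minimax regret of $k$-index estimators is
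$$n^{-\frac{2\alpha}{2\alpha+d}}+\Big(\frac{s\log p}{n}\Big)^{\gamma(d,k)},\qquad
\gamma(d,k)=\begin{cases}1/2,&k=d,\\ 2/3,&d<k<2d,\\ 1,&k\ge 2d.\end{cases}\tag{1.2}$$
Thus for $d\ge2$ the first additional index improves the exponent, the next $d-2$ leave it unchanged, and the $d$-th restores the well-specified rate.

The exponents have a simple origin. Put $\tau=s\log(p)/n$. The data cannot reliably rank two candidates at distance $\Delta$ whose risks differ by less than $\Delta\sqrt\tau$. Their average has a risk that is smaller by order $\Delta^2$, but it uses $2d$ indices. Adding one suitable ridge function to either candidate gains order $\Delta^4$, and $\sup_\Delta(\Delta\sqrt\tau-\Delta^4)\asymp\tau^{2/3}$.

We show that $2d-1$ indices can gain no more than $\Delta^4$ in general, whatever the directions and the link. In our construction the candidates differ on two rare regions, and every non-injective linear map hides one of them behind the bulk of the design. For Gaussian covariates, the tails produce the same obstruction when $k=d+1$. One further index removes it, because a half-space separates a rare region from the bulk.

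It is classical that estimators confined to a non-convex class can have slow rates (Lee et al., 1998), and that averages of two functions restore fast ones (Audibert, 2007; Mendelson, 2019; Kanade et al., 2022). Gaïffas and Lecué (2007) aggregated over a grid of single indices, and Rakhlin et al. (2017) obtained optimal regret rates by aggregating least squares fits. Taken separately, our upper bounds for $k=d$ and $k\ge2d$ follow from these ideas. Our ridge correction is one step of the greedy approximation of Jones (1992) and Barron (1993). Computational questions for misspecified Gaussian multi-index models are studied by Diakonikolas et al. (2023). To our knowledge, the intermediate regime in (1.2), the necessity of $2d$ indices, the Gaussian threshold and the simultaneous adaptation to all three regimes are new.

Section 2 constructs the estimator, Section 3 states the results and Section 4 contains the proofs.

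## 2 Construction of the estimator

Fix a budget of $k\in\mathbb N$ indices, a radius $L>0$, a number $\beta\in(0,1/(k+1)]$ and a level $\delta\in(0,1)$. Let $n\ge8$. Unless stated otherwise, constants $c,C>0$ depend only on $k,L,\beta$ and may change from line to line. The Euclidean norm is $|\cdot|$, and all minimisers and other selections are taken measurable.

**The benchmark.** For $\alpha>d/2$, let $\mathcal F_d^\alpha$ be the Sobolev ball of real functions
$$f(u)=\int_{\mathbb R^d}\check f(\xi)e^{i\xi\cdot u}\,d\xi\qquad\text{with}\qquad\int(1+|\xi|^2)^\alpha|\check f(\xi)|^2\,d\xi\le L^2 .$$
For $d\le k$ and $\alpha\in\mathcal A_d:=[d/2+\beta,1/\beta]$, the Cauchy–Schwarz inequality gives a constant $B\ge1$ with
$$\|f\|_\infty\le\int|\check f|\le B,\qquad\int_{|\xi|>\omega}|\check f|\le C\omega^{d/2-\alpha}\quad\text{for all }\omega>0.\tag{2.1}$$

Let $\mathcal S_{d,s}$ consist of all $\Theta\in[-1,1]^{d\times p}$ with at most $s$ non-zero entries whose rows satisfy $\mathbb E\exp|\vartheta_i\cdot\mathbf X|\le3$. This condition fixes the scale of the indices. It holds if they lie in $[-1,1]$ or are standard normal. The estimator does not need to know which matrices satisfy it. The oracle risk and the complexity of the matrix are
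$$R^*_{d,s,\alpha}:=\inf_{\Theta\in\mathcal S_{d,s},\,f\in\mathcal F_d^\alpha}R(f(\Theta\cdot)),\qquad\tau_s:=\frac{s\log(pn)+\log(1/\delta)}{n}.$$

**Fits.** Take four disjoint subsamples of size $m=\lfloor n/4\rfloor$. We write $R_m$ and $\|\cdot\|_m$ for the empirical risk and norm on the subsample in use. Consider all triplets $(d,\Theta,\alpha)$ such that

- $d\le k$ and $\alpha\in\mathcal A_d\cap(d/2+\beta+n^{-1}\mathbb Z)$;
- $\Theta\in[-1,1]^{d\times p}$ has entries in $n^{-1-\lceil2/\beta\rceil}\mathbb Z$;
- $s:=1\vee\|\Theta\|_0$ satisfies $\tau_s\le1$, so that in particular $s\le n$.

For each triplet, minimise $R_m(f(\Theta\cdot))$ over $f\in\mathcal F_d^\alpha$ on the first subsample. We call the resulting function $g$ a *fit*. It has dimension $d$, sparsity $s(g)=s$ and weight $t(g):=C_0\tau_{s(g)}$. At most $(pn)^{Cs}$ fits have sparsity $s$.

**One round.** A round takes a finite dictionary $\mathcal G$ with weights $t(g)$ and penalties $\operatorname{pen}(g)\ge0$. For each pair $g,g'\in\mathcal G$ it also takes a finite candidate set $\mathcal C(g,g')$ containing $g$ and $g'$. On a fresh subsample it performs two steps.

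1. Choose $\widehat g\in\mathcal G$ minimising $R_m(g)+\operatorname{pen}(g)$.
2. Minimise
$$R_m(h)+K\big(\sqrt t\,\|h-\widehat g\|_m+t\big),\qquad t=t(\widehat g)+t(g),$$
over $g\in\mathcal G$ and $h\in\mathcal C(\widehat g,g)$. Return the minimiser $h$ if the minimum is below $R_m(\widehat g)$. Otherwise return $\widehat g$.

**The estimator.** Put $\widehat F_0=0$. For $j=1,2,3$, round $j$ uses subsample $j+1$ and returns $\widehat F_j$. Its dictionary contains $\widehat F_{j-1}$, with weight $C_0\tau_1$ and penalty zero. It also contains the fits listed below, with penalties $\Lambda\tau_{s(g)}^{\gamma_j}$.

| $j$ | dimensions of the fits | $\gamma_j$ | candidates besides $g,g'$ |
|---|---|---|---|
| 1 | $2d\le k$ | $1$ | $(g+g')/2$ |
| 2 | $d<k$ | $2/3$ | $g^\circ(\mathbf x)+\lambda\cos(\xi\cdot\Theta\mathbf x+\varphi)$ |
| 3 | $d\le k$ | $1/2$ | none |

In round 2, $g^\circ$ is a member of the pair other than $\widehat F_1$, and $\Theta$ is one of the at most three matrices occurring in $g$ and $g'$. The parameters $\lambda\in[0,B]$, $\varphi\in[0,2\pi]$ and $\xi$, with $|\xi|\le n^{1/\beta}$, have coordinates in $n^{-2}\mathbb Z$.

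The constants $C_0$, $K$ and then $\Lambda$ are chosen sufficiently large. Our estimator is $\widehat F:=\widehat F_3$. Each $\widehat F_j$ is a $k$-index function bounded by $2B$.

## 3 Oracle inequalities and lower bounds

**Assumption 1.** We have $|Y|\le1$ a.s., and every coordinate of $\mathbf X$ satisfies $\mathbb E|X_j|\le1$.

**Theorem 2.** *Under Assumption 1, the $k$-index estimator $\widehat F$ satisfies*
$$R(\widehat F)\le\inf_{d\le k,\ s\ge1,\ \alpha\in\mathcal A_d}\Big(R^*_{d,s,\alpha}+\Xi\big(n^{-\frac{2\alpha}{2\alpha+d}}+\tau_s^{\gamma(d,k)}\big)\Big)$$
*with probability at least $1-\delta$. Here $\gamma(d,k)$ is given by (1.2), and $\Xi$ depends only on $k,L,\beta$.*

We add three comments. **1)** Subtracting $R(F)$ gives an inequality for the excess risk with leading constant one. **2)** The budget $k$ affects only the rate for finding the matrix. The rate for the link is always the $d$-dimensional one. **3)** Unlike Steffen (2023), we require a bounded response and do not track how the constants depend on the active dimension. The estimator uses exhaustive search.

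**Definition 3.** For a class $\mathcal P$ of laws of $(\mathbf X,Y)$ and given $d,s,\alpha$, the *minimax regret with $k$ indices* is
$$\mathcal R_k(\mathcal P):=\inf_{\widetilde F}\sup_{\mathbb P\in\mathcal P}\big(\mathbb E R(\widetilde F)-R^*_{d,s,\alpha}\big),$$
where the infimum runs over all $k$-index estimators. Let $\mathcal P_{\rm all}$ contain all laws satisfying Assumption 1, and let $\mathcal P_{\rm G}$ contain those with $\mathbf X\sim\mathrm N(0,I_p)$.

To separate the choice of the indices from the estimation of the link, put
$$R^\circ(A):=\mathbb E\big[(Y-\mathbb E[Y|A\mathbf X])^2\big]=\inf_hR(h(A\cdot)).$$

**Theorem 4.** *Let $k\ge d\ge1$, $\alpha>d/2$, $d\le s\le p/2$ and $\tau:=s\log(ep/s)/n\le1$. There is $c>0$, depending only on $d,\alpha,L$, such that*
$$\mathcal R_k(\mathcal P_{\rm all})\ge c\big(n^{-\frac{2\alpha}{2\alpha+d}}+\tau^{\gamma(d,k)}\big).$$
*If $k<2d$, then every data-dependent matrix $\widehat A\in\mathbb R^{k\times p}$ satisfies*
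$$\sup_{\mathbb P\in\mathcal P_{\rm all}}\big(\mathbb ER^\circ(\widehat A)-R^*_{d,s,\alpha}\big)\ge c\,\tau^{\gamma(d,k)}.\tag{3.1}$$
*Both bounds already hold over laws with $\mathbf X\in[-1,1]^p$ and $Y\in\{\pm1\}$.*

By (3.1), the loss occurs in the dimension reduction itself. It remains if $\widehat A$ may be dense and the best measurable link is supplied for free. The case $k=d$ covers, for example, a draw from any Gibbs posterior on $d$-index functions.

**Corollary 5.** *Assume the conditions of Theorem 4 and keep $d,k,\alpha,L$ fixed.*

1. *If $p/s\ge(pn)^a$ for a fixed $a>0$, then*
$$\mathcal R_k(\mathcal P_{\rm all})\asymp n^{-\frac{2\alpha}{2\alpha+d}}+\Big(\frac{s\log(pn)}n\Big)^{\gamma(d,k)}.$$
2. *If $\alpha>d$ and $s\log p=n^{o(1)}$, then $\mathcal R_k(\mathcal P_{\rm all})=O(n^{-2\alpha/(2\alpha+d)})$ if and only if $k\ge2d$.*

For Gaussian covariates, both slow regimes remain, but the second ends after one step.

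**Theorem 6.** *Fix $d\ge2$, $\alpha>d/2$ and $L>0$. Let $n\to\infty$ with $s\ge d$, $p\ge d+2$ and $s\log p=n^{o(1)}$. Then*
$$\mathcal R_d(\mathcal P_{\rm G})=n^{-\frac12+o(1)},\qquad\mathcal R_{d+1}(\mathcal P_{\rm G})=n^{-\min\{\frac23,\frac{2\alpha}{2\alpha+d}\}+o(1)},$$
*and $\mathcal R_k(\mathcal P_{\rm G})\asymp n^{-2\alpha/(2\alpha+d)}$ for $k\ge d+2$. In particular, for $\alpha>d$ the last rate is attainable if and only if $k\ge d+2$.*

## 4 Proofs

The upper bounds rest on four lemmata, which are proved in Section 4.5.

**Lemma 7.** *Let $d\le k$, $\alpha\in\mathcal A_d$ and $\tau_s\le1$. There is a deterministic triplet of dimension $d$ and sparsity at most $s$ whose fit $g$ satisfies*
$$R(g)\le R^*_{d,s,\alpha}+C\big(n^{-\frac{2\alpha}{2\alpha+d}}+\tau_s\big)$$
*with probability at least $1-\delta/4$. Its matrix arises from an element of $\mathcal S_{d,s}$ by rounding towards zero.*

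We say that a round has *gain* $\psi$ if for all distinct $g,g'\in\mathcal G$, with $\Delta=\|g-g'\|$, some $h\in\mathcal C(g,g')$ satisfies
$$\|h-g\|\le C(\Delta+1/n),\qquad R(h)\le R(g)\vee R(g')-\psi(\Delta)+C/n.\tag{4.1}$$

**Lemma 8.** *Consider a round whose dictionary consists of fits and at most one further function of weight $C_0\tau_1$. Suppose that all candidates are bounded by $2B$, that $|\mathcal C(g,g')|\le n^C$, and that the round has gain $\psi$. For large $C_0$ and $K$ there is a constant $C_1$ with the following property. If*
$$\operatorname{pen}(g)+\operatorname{pen}(g')\ge C_1t+\sup_{0\le\Delta\le4B}\big(C_1\sqrt t\,\Delta-\psi(\Delta)\big),\qquad t=t(g)+t(g'),\tag{4.2}$$
*for all distinct $g,g'\in\mathcal G$, then the output $\widetilde g$ satisfies*
$$R(\widetilde g)\le\min_{g\in\mathcal G}\big(R(g)+2\operatorname{pen}(g)\big)$$
*with probability at least $1-\delta/4$, conditionally on the earlier subsamples.*

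**Lemma 9.** *Round 2 has gain $\psi(\Delta)=\Delta^4/(64B^2)$.*

**Lemma 10.** *Let $\mathbf X\sim\mathrm N(0,I_p)$. Let $\mathcal G$ consist of functions $f(\Theta\cdot)$ with $f\in\mathcal F^\alpha_d$ and rows $|\vartheta_i|\le2$. There are sets $\mathcal C(g,g')$, determined by $g$ and $g'$, of at most $n^C$ many $(d+2)$-index functions bounded by $B$, for which the round has gain*
$$\psi(\Delta)=c(\log n)^{-6d}\Delta^{2+d/\alpha}.$$

For the lower bounds we use Assouad's method (see Tsybakov, 2009, Chapter 2) in the following form. Let $Z$ be a random vector and let $F_+,F_-$ be functions with values in $[-\frac12,\frac12]$. Let $I$ be independent of $Z$ and uniform on a set of $N$ *blocks*. For $\sigma\in\{\pm1\}^N$, let $Y\in\{\pm1\}$ have conditional mean $F_{\sigma_I}(Z)$.

Two laws on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $2(\mu-\mu')^2$. By Pinsker's inequality, changing one $\sigma_i$ moves the law of $n$ copies of $(I,Z,Y)$ by at most
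$$v:=\sqrt{n/N}\,\|F_+-F_-\|$$
in total variation, where the norm is that of $L^2(\mathbb P^Z)$. Hence, for uniformly distributed $\sigma$, every bounded statistic $S$ and every guess $\widehat\sigma_i\in\{\pm1\}$ satisfy
$$|\mathbb E[\sigma_iS]|\le v\|S\|_\infty,\qquad\mathbb P(\widehat\sigma_i\ne\sigma_i)\ge(1-v)/2.\tag{4.3}$$
On a block with sign $\sigma$, a predictor $h(Z)$ has risk $1-\Gamma_\sigma(h)$, where
$$\Gamma_\sigma(h):=2\langle h,F_\sigma\rangle-\|h\|^2.$$

### 4.1 Proof of Theorem 2

Fix $(d,s,\alpha)$. Since $\widehat F$ is bounded, we may assume $\tau_s\le1$. The identity
$$R\Big(\frac{g+g'}2\Big)=\frac{R(g)+R(g')}2-\frac{\|g-g'\|^2}4$$
shows that round 1 has gain $\Delta^2/4$. Round 2 is covered by Lemma 9, and round 3 has gain zero. As $t\le2C_0$, the right-hand side of (4.2) is at most $Ct^{\gamma_j}$ in round $j$.

Of two distinct members of the dictionary, at least one is a penalised fit. Since $\widehat F_{j-1}$ has the smallest weight, the left-hand side of (4.2) is at least $\Lambda(t/(2C_0))^{\gamma_j}$. So (4.2) holds for large $\Lambda$.

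With probability at least $1-\delta$, the conclusion of Lemma 7 holds, and that of Lemma 8 holds in all three rounds. The previous output has penalty zero, so $R(\widehat F_3)\le R(\widehat F_2)\le R(\widehat F_1)$. The fit $g$ from Lemma 7 takes part in the round $j$ with $\gamma_j=\gamma(d,k)$. Therefore
$$R(\widehat F)\le R(\widehat F_j)\le R(g)+2\Lambda\tau_s^{\gamma(d,k)}\le R^*_{d,s,\alpha}+C\big(n^{-\frac{2\alpha}{2\alpha+d}}+\tau_s^{\gamma(d,k)}\big).$$
Set $\Xi=C+1$ and apply this to a deterministic triplet attaining the infimum in the theorem up to $1/n$. ∎

### 4.2 Proof of Theorem 4

**Step 1: encoding many binary choices in a sparse matrix.** In each construction below, $Z$ has coordinates in $[-1,1]$ and two distinguished subvectors $Z^+,Z^-\in\mathbb R^d$. Put
$$S=\lfloor s/d\rfloor,\qquad J=\lfloor\log_2(p/s)\rfloor,\qquad N=SJ.$$
Then $N\asymp n\tau$ and $N\le2n$.

The blocks are the pairs $(l,j)\in\{1,\dots,S\}\times\{1,\dots,J\}$. Arrange $dS2^J\le p$ covariates in groups $\mathbf X_{l',b}\in\mathbb R^d$, indexed by $l'\le S$ and $b\in\{\pm1\}^J$. Set the other covariates to zero. On $\{I=(l,j)\}$ let
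$$\mathbf X_{l',b}=\mathbb 1_{\{l'=l\}}Z^{b_j}.$$
For $\sigma\in\{\pm1\}^{S\times J}$ define $\Theta_\sigma\mathbf x=\sum_l\mathbf x_{l,(\sigma_{l,1},\dots,\sigma_{l,J})}$. This matrix has $dS\le s$ non-zero entries, and $\Theta_\sigma\mathbf X=Z^{\sigma_I}$. Hence $\Theta_\sigma\in\mathcal S_{d,s}$, and for every $f\in\mathcal F_d^\alpha$,
$$R^*_{d,s,\alpha}\le1-\frac1N\sum_i\Gamma_{\sigma_i}\big(f(Z^{\sigma_i})\big).$$

Within each block, $\mathbf X$ is a linear function of $Z$. Suppose that the dimension of $Z$ exceeds $k$. Then $\widehat A$ determines, for each block, a vector $w\ne0$ such that every function of $\widehat A\mathbf X$ is invariant under translations of $Z$ along $w$.

We average over $\sigma$. It suffices to bound the expected regret on a single block, whose sign we again call $\sigma$.

**Step 2: the case $d<k<2d$.** Let $Z=(Z^+,Z^-)\in\mathbb R^{2d}$. Define a bulk $D$ and two rare regions $E_\pm$ by
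$$D=\{z:\|z^+\|_\infty,\|z^-\|_\infty\in[0.2,1]\},\qquad E_\pm=\{z:\|z^\pm\|_\infty\le0.1,\ \|z^\mp-0.6e_1\|_\infty\le0.1\}.$$
These sets are disjoint, and $\operatorname{vol}(D)/\operatorname{vol}(E_\pm)\le V:=10^{2d}$. Let $Z$ be uniform on $D$, $E_+$ and $E_-$ with probabilities $1-2q$, $q$ and $q$, where $q\le1/4$.

Choose a smooth $f\in\mathcal F_d^\alpha$ that equals a constant $\kappa\in(0,1/4]$ for $\|u\|_\infty\le0.1$ and vanishes for $\|u\|_\infty\ge0.2$. For $0<\varepsilon\le\kappa$ put
$$F_\sigma=\kappa\mathbb 1_{E_\sigma}+(\kappa-\varepsilon)\mathbb 1_{E_{-\sigma}}.$$
Since $f(Z^\sigma)=\kappa\mathbb 1_{E_\sigma}(Z)$, the benchmark attains $\Gamma_\sigma=q\kappa^2$.

Now let $h$ be invariant along $w$. Scale $w$ so that $\|w\|_\infty=0.3$, and choose a sign $\widehat\sigma$ with $\|w^{-\widehat\sigma}\|_\infty=0.3$. For $z\in E_{-\widehat\sigma}$ we have $\|(z+w)^{-\widehat\sigma}\|_\infty\in[0.2,0.4]$ and $\|(z+w)^{\widehat\sigma}\|_\infty\in[0.2,1]$. Thus
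$$E_{-\widehat\sigma}+w\subseteq D.\tag{4.4}$$

Let $\nu$ be the uniform law on $E_{-\widehat\sigma}$. By (4.4) and the invariance of $h$, the sets $E_{-\widehat\sigma}$ and $D$ together contribute to $\Gamma_\sigma(h)$ at most
$$\int\Big(q|h|-\frac{h^2}{2V}\Big)d\nu\le\frac{Vq^2}2.$$
The set $E_{\widehat\sigma}$ contributes at most $q\kappa^2$ if $\widehat\sigma=\sigma$. Otherwise it contributes at most $q(\kappa-\varepsilon)^2\le q\kappa^2-q\kappa\varepsilon$. Uniformly in $h$, the regret on the block is therefore at least
$$q\kappa\varepsilon\,\mathbb 1_{\{\widehat\sigma\ne\sigma\}}-Vq^2/2.$$

Take $\varepsilon=\frac\kappa2(N/n)^{1/3}$ and $q=\kappa\varepsilon/(4V)$. Then $v^2=2nq\varepsilon^2/N\le1/4$. The sign $\widehat\sigma$ depends only on $\widehat A$. By (4.3), the expected regret is at least
$$\frac{q\kappa\varepsilon}4-\frac{Vq^2}2=\frac{\kappa^2\varepsilon^2}{32V}\ge c\,\tau^{2/3}.$$

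**Step 3: the case $k=d$.** Let $Z$ be uniform on the unit ball of $\mathbb R^{d+1}$. Obtain $Z^+$ by deleting its first coordinate and $Z^-$ by deleting its second. Let $F_0\ge0$ be smooth, radial and supported in $\{|z|\le1/2\}$, with $F_0(0)>0$. The function $f(u)=\mathbb E[F_0(Z)|Z^+=u]$, extended by zero, is smooth and compactly supported. After scaling, $F_0\le1/4$ and $f\in\mathcal F_d^\alpha$.

Put $g_\pm=f(Z^\pm)$ and $G=g_+-g_-$. Evaluating $G$ at $\frac34e_1$ shows that $\|G\|>0$. Let
$$F_\sigma=F_0+\sigma\varepsilon G,\qquad\varepsilon=\tfrac18\sqrt{N/n}\le\tfrac14.$$
From $\langle g_\sigma,F_0\rangle=\|g_+\|^2$ and $\sigma\langle g_\sigma,G\rangle=\|G\|^2/2$ we obtain
$$\Gamma_\sigma(g_\sigma)=\|g_+\|^2+\varepsilon\|G\|^2.$$

Let $T$ be the conditional expectation given the projection of $Z$ onto $w^\perp$. Rotation invariance gives $\|TF_0\|=\|g_+\|$ for every $w$. Hence every $h$ that is invariant along $w$ satisfies
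$$\Gamma_\sigma(h)\le\|TF_\sigma\|^2\le\|g_+\|^2+2\sigma\varepsilon\langle TF_0,G\rangle+\varepsilon^2\|G\|^2.$$
The statistic $\langle TF_0,G\rangle$ is bounded by $\|G\|/4$, and $v=\|G\|/4$. By (4.3), the expected regret is at least $\varepsilon\|G\|^2(1-\frac18-\frac14)\ge c\,\tau^{1/2}$. Together with Step 2, this proves (3.1).

**Step 4: bounds for every $k$.** Use the design of Step 2 with $q=1/4$. Take $F_\sigma=\varepsilon\mathbb 1_{E_\sigma}$ with $\varepsilon=\frac\kappa2\sqrt{N/n}$, so that $v\le1/2$. This model is well specified, with link $(\varepsilon/\kappa)f$. The regret of $h$ on a block is $\|h-F_\sigma\|^2$. Guessing the sign by the nearer of $F_\pm$ shows that its expectation is at least $\|F_+-F_-\|^2/16\ge c\,\tau$.

The term $n^{-2\alpha/(2\alpha+d)}$ is the classical bound in the well-specified model. Take $\Theta=(I_d,0)$ and let the density of $\Theta\mathbf X$ be bounded above and below on $[0,1]^d$. Let $f$ be a signed sum of $M^d$ disjoint smooth bumps of width $1/M$ and height $cM^{-\alpha}$. Interpolation between integer Sobolev norms gives $f\in\mathcal F_d^\alpha$. Changing one sign gives a Kullback–Leibler divergence of order $c^2nM^{-2\alpha-d}$. Assouad's lemma with $M\asymp n^{1/(2\alpha+d)}$ yields the bound. ∎

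### 4.3 Proof of Corollary 5

Choose $\beta$ with $\alpha\in\mathcal A_d$ and take $\delta=1/n$. Since $\widehat F$ is bounded, Theorem 2 gives
$$\mathcal R_k(\mathcal P_{\rm all})\le C\Big(n^{-\frac{2\alpha}{2\alpha+d}}+\Big(\frac{s\log(pn)}n\Big)^{\gamma(d,k)}\Big).\tag{4.5}$$
This matches Theorem 4 if $p/s\ge(pn)^a$. It also proves sufficiency in the second claim. For $k<2d$, Theorem 4 gives $\mathcal R_k(\mathcal P_{\rm all})\ge cn^{-2/3}$, whereas $2\alpha/(2\alpha+d)>2/3$ for $\alpha>d$. ∎

### 4.4 Proof of Theorem 6

**Upper bounds.** For $k=d$ and $k=d+1$, use (4.5). For $k\ge d+2$, take $\delta=1/n$. Compute the fits of dimension $d$ and sparsity at most $s$, with $\alpha$ itself in place of the grid of regularities. Keep those whose rows have norm at most $2$. By Jensen's inequality, the rows of any $\Theta\in\mathcal S_{d,s}$ satisfy $|\vartheta_i|\sqrt{2/\pi}\le\log3$. So the fit from Lemma 7 is kept.

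Run one round with the candidates of Lemma 10. Give all fits the weight $C_0\tau_s$; enlarging weights does not affect the proof of Lemma 8. Condition (4.2) holds with the constant penalty
$$C(\log n)^{6d}\,\tau_s^{\frac{2\alpha+d}{2\alpha+2d}}.$$
Since $\tau_s=n^{-1+o(1)}$ and $(2\alpha+d)^2>2\alpha(2\alpha+2d)$, this penalty is $o(n^{-2\alpha/(2\alpha+d)})$. Lemmata 7 and 8 give the claim.

**Lower bounds for all $k$ and for $k=d$.** The last paragraph of Step 4 above also applies to Gaussian covariates. For $k=d$, repeat Step 3 with $N=1$ and $Z=(X_1,\dots,X_{d+1})$. The law of $Z$ is again rotation invariant, and $f$ is again smooth and compactly supported. The other covariates are independent of $(Z,Y)$, so conditioning on them does not change $TF_\sigma$. We obtain the bound $cn^{-1/2}$.

**Lower bound for $k=d+1$.** Fix $\eta\in(0,1/6)$ with $(\alpha+\frac12)\eta<\frac13$. Constants may now depend on $\eta$, and $n$ is large. For $\mathbf x\in\mathbb R^p$ write
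$$\mathbf x^+=(x_1,x_2,x_5,\dots,x_{d+2}),\qquad\mathbf x^-=(x_3,x_4,x_5,\dots,x_{d+2}).$$
Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in $\{|u|\le\eta/16\}$, with $\chi(0)=1$. Define $\rho>0$ and $q$ by $e^{-\rho^2/2}=q=n^{-1/3-\eta}$. Put $\omega=n^\eta$ and
$$f(u)=a\,\chi(u-\rho e_1)\cos(\omega u_2),\qquad a=c\,\omega^{-\alpha}\le1/4.$$
The Fourier transform of $f$ consists of two modulated translates of $\frac a2\check\chi$, centred at $\pm\omega e_2$. Hence $f\in\mathcal F_d^\alpha$ for small $c$.

The functions $g_\pm(\mathbf x)=f(\mathbf x^\pm)$ belong to the benchmark class, and $\Delta^2:=\|g_\pm\|^2=a^2q^{1+o(1)}$. Take $N=1$, $Z=\mathbf X$ and
$$F_\sigma=g_\sigma+(1-\varepsilon)g_{-\sigma},\qquad\varepsilon=\frac1{4\Delta\sqrt n}\to0.$$
Then $v\le1/2$.

Let $\zeta,\zeta'$ be jointly Gaussian standard normal variables with correlation at most $\eta$. A tail bound for their sum gives
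$$a^2\,\mathbb P(\zeta\ge\rho-1,\ \zeta'\ge\rho-1)\le a^2e^{-(\rho-1)^2/(1+\eta)}\le a^2q^{2-3\eta}=:r_n.\tag{4.6}$$
In particular, $|\langle g_+,g_-\rangle|\le r_n$, and so $\Gamma_\sigma(g_\sigma)\ge\Delta^2-2r_n$.

The kernel of $\widehat A$ contains a unit vector $w$ supported on the first $d+2$ coordinates. Let $T$ be the conditional expectation given $\mathbf X^\perp=\mathbf X-(w\cdot\mathbf X)w$. Then $R^\circ(\widehat A)\ge1-\|TF_\sigma\|^2$. We claim that some sign $\widehat\sigma$, depending only on $w$, satisfies
$$\|TF_\sigma\|^2\le\Delta^2-\varepsilon\Delta^2\mathbb 1_{\{\widehat\sigma\ne\sigma\}}+3r_n.\tag{4.7}$$

Suppose first that $|w^+|,|w^-|\ge\eta$. Given $\mathbf X^\perp$, the event $g_\pm(\mathbf X)\ne0$ confines the standard normal variable $w\cdot\mathbf X$ to an interval of length at most $1/8$. It therefore has conditional probability at most $1/16$. The conditional Cauchy–Schwarz inequality gives $\|Tg_\pm\|\le\Delta/4$. Thus $\|TF_\sigma\|^2\le\Delta^2/4$, and (4.7) holds with either sign.

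Otherwise, by symmetry, let $|w^+|<\eta$ and take $\widehat\sigma=+1$. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathbf X^\perp$. The cross-covariance of $\mathbf X$ and $\mathbf X'$ is $I_p-ww^\top$, and $\langle Tg,Tg'\rangle=\mathbb E[g(\mathbf X)g'(\mathbf X')]$. The correlation of $X_1$ and $X_3'$ is $-w_1w_3\le\eta$. So (4.6) gives $|\langle Tg_+,Tg_-\rangle|\le r_n$.

We also have $\|Tg_-\|^2\le r_n$. Indeed, $w_3^2+w_4^2>1-\eta^2$, and there are two possibilities.

- If $|w_4|<\eta$, the correlation of $X_3$ and $X_3'$ is $1-w_3^2\le2\eta^2\le\eta$, and (4.6) applies.
- If $|w_4|\ge\eta$, then $Tg_-$ is an integral along $w$ of a smooth amplitude against a cosine of frequency at least $\eta\omega$. Integrating by parts $j$ times gives $\|Tg_-\|_\infty\le C_ja\omega^{-j}$, uniformly in $w$. Take $j>2/\eta$.

Expanding $\|TF_\sigma\|^2$ and using $\|Tg_+\|\le\Delta$ and $(1-\varepsilon)^2\le1-\varepsilon$ proves (4.7).

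By (4.3), the expected regret is at least $\Delta/(16\sqrt n)-5r_n$. Here
$$\Delta/\sqrt n=a\,n^{-2/3-\eta/2+o(1)},\qquad r_n\le a\,n^{-2/3-\eta+3\eta^2}.$$
As $\eta<1/6$, the second term is negligible. The regret is thus at least $n^{-2/3-(\alpha+1/2)\eta+o(1)}$, and $\eta$ is arbitrarily small. ∎

### 4.5 Proofs of auxiliary lemmata

*Proof of Lemma 7.* Choose $(\Theta,f)$ attaining $R^*_{d,s,\alpha}$ up to $1/n$. Rounding $\alpha$ down to its grid enlarges $\mathcal F_d^\alpha$ and changes $n^{-2\alpha/(2\alpha+d)}$ by a bounded factor. We may thus assume that $\alpha$ is on the grid. Round $\Theta$ towards zero to a grid matrix $\Theta'$. Then $U=\Theta\mathbf X$ and $U'=\Theta'\mathbf X$ satisfy $\mathbb E|U-U'|\le n^{-2/\beta}$.

Regard $\mathcal H=L^2(\mathbb R^d;\mathbb C)$ as a real Hilbert space and put $\Phi(u)(\xi)=(1+|\xi|^2)^{-\alpha/2}e^{-i\xi\cdot u}$. Then
$$\mathcal F_d^\alpha=\{\langle b,\Phi(\cdot)\rangle_{\mathcal H}:\|b\|_{\mathcal H}\le L\}.$$
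Since $|e^{ix}-1|^2\le4|x|^\beta$, we have $\|\Phi(u)-\Phi(u')\|_{\mathcal H}^2\le C|u-u'|^\beta$. Consequently,
$$\mathbb E\|\Phi(U)-\Phi(U')\|^2_{\mathcal H}\le Cn^{-2},\qquad|R(f(\Theta'\cdot))-R(f(\Theta\cdot))|\le C/n.\tag{4.8}$$

We use Bartlett et al. (2005, Corollary 5.3) in the following form. Let $|Y|\le1$, and let $g^*$ minimise $R$ over a convex class of functions bounded by $B$. Let $\Psi$ be non-decreasing, with $\Psi(r)/\sqrt r$ non-increasing and
$$\Psi(r)\ge\mathbb E\sup_{\|g-g^*\|^2\le r}\frac1m\sum_{i=1}^m\epsilon_i(g-g^*)(\mathbf X_i),$$
where the $\epsilon_i$ are independent random signs. If $\Psi(r^*)=r^*>0$, then the least squares estimator has risk at most $R(g^*)+C(r^*+x/m)$ with probability at least $1-e^{-x}$.

Let $\Sigma=\mathbb E[\Phi(U')\otimes\Phi(U')]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The functions in the supremum have coefficients $b$ with $\langle b,(\Sigma+r)b\rangle_{\mathcal H}\le Cr$. As in Mendelson (2002), the Cauchy–Schwarz inequality bounds the expected supremum by
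$$C\Big(\frac rm\operatorname{tr}\big(\Sigma(\Sigma+r)^{-1}\big)\Big)^{1/2}\le C\Big(\frac1m\sum_jr\wedge\lambda_j\Big)^{1/2}.$$
For every finite-dimensional subspace $E\subseteq\mathcal H$, the variational characterisation of eigenvalues and (4.8) give
$$\sum_jr\wedge\lambda_j\le r\dim E+2\,\mathbb E\operatorname{dist}(\Phi(U),E)^2+Cn^{-2}.\tag{4.9}$$

Let $Q$ be a unit lattice cube and $M\in\mathbb N$. Divide $Q$ into $M^d$ equal cubes. On each of them, approximate $u\mapsto e^{-i\xi\cdot u}$ by its Taylor polynomial of degree $\lceil1/\beta\rceil-1$ if $|\xi|\le M$, and by zero otherwise. This gives a space $E_Q$ of dimension at most $CM^d$ such that, for $u\in Q$,
$$\operatorname{dist}(\Phi(u),E_Q)^2\le C\int\big(1\wedge(|\xi|/M)^{2\lceil1/\beta\rceil}\big)|\xi|^{-2\alpha}d\xi\le CM^{d-2\alpha}.$$

Put $\mu_Q=\mathbb P(U\in Q)$. Take $M=\lceil(\mu_Q/r)^{1/(2\alpha)}\rceil$ if $\mu_Q\ge r$, and $E_Q=\{0\}$ otherwise. For $E=\sum_QE_Q$, the right-hand side of (4.9) is at most
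$$Cr^{1-d/(2\alpha)}\sum_Q\mu_Q^{d/(2\alpha)}+Cn^{-2}.$$
The sum is bounded because $U$ has exponential tails. We may therefore take $\Psi(r)=C(r^{1/2-d/(4\alpha)}+n^{-1})/\sqrt m$, whose fixed point is at most $Cn^{-2\alpha/(2\alpha+d)}$. The choice $x=\log(4/\delta)$ and (4.8) finish the proof. ∎

*Proof of Lemma 8.* Fix $g,g'\in\mathcal G$ and $h\in\mathcal C(g,g')$, and let $t=t(g)+t(g')$. Both $(Y-h)^2-(Y-g)^2$ and $(h-g)^2$ are bounded and have variance at most $C\|h-g\|^2$. Apply Bernstein's inequality to both. With probability at least $1-4e^{-mt}$, we get $|\|h-g\|_m-\|h-g\||\le C\sqrt t$ and, for large $K$,
$$|(R_m-R)(h)-(R_m-R)(g)|\le K\big(\sqrt t\,\|h-g\|_m+t\big)\le C\big(\sqrt t\,\|h-g\|+t\big).\tag{4.10}$$
At most $(pn)^{Cs}$ fits have sparsity $s$, and each has $e^{-mt(g)}\le((pn)^{-s}\delta)^{C_0/8}$. For large $C_0$, a union bound makes (4.10) hold for all $g,g',h$ with probability at least $1-\delta/4$.

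On this event, the second step of the round ensures $R(\widetilde g)\le R(\widehat g)$. For $g\in\mathcal G$, $h\in\mathcal C(\widehat g,g)$ and $t=t(\widehat g)+t(g)$, it also ensures
$$R(\widetilde g)\le R(h)+C\big(\sqrt t\,\|h-\widehat g\|+t\big).$$

Fix $g\in\mathcal G$. If $R(\widehat g)\le R(g)$, we are done. Otherwise put $\Delta=\|\widehat g-g\|$ and take $h\in\mathcal C(\widehat g,g)$ from (4.1). Since $t\ge1/n$,
$$R(\widetilde g)\le R(\widehat g)-\psi(\Delta)+C(\sqrt t\,\Delta+t).$$
The first step of the round and (4.10) give
$$R(\widehat g)\le R(g)+\operatorname{pen}(g)-\operatorname{pen}(\widehat g)+C(\sqrt t\,\Delta+t).$$
Combining these inequalities with (4.2) yields $R(\widetilde g)\le R(g)+2\operatorname{pen}(g)$. ∎

*Proof of Lemma 9.* All members of the dictionary are bounded by $B$, so $\Delta\le2B$. If $|R(g)-R(g')|\ge\Delta^2/2$, the better of $g,g'$ satisfies (4.1). Otherwise write the pair as $\{g^\circ,g^\bullet\}$, where $g^\circ$ is a fit of dimension less than $k$. The identity $R(g^\bullet)-R(g^\circ)=\Delta^2-2\langle F-g^\circ,g^\bullet-g^\circ\rangle$ gives
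$$\langle F-g^\circ,g^\bullet-g^\circ\rangle\ge\Delta^2/4.\tag{4.11}$$

By (2.1), $g^\bullet-g^\circ$ is a mixture of functions $a(\mathbf x)=\cos(\xi\cdot\Theta\mathbf x+\varphi)$ with total mass at most $2B$. The frequencies $|\xi|>n^{1/\beta}$ carry mass at most $C/n$. Hence some $a$ with $|\xi|\le n^{1/\beta}$ satisfies
$$\langle F-g^\circ,a\rangle\ge\lambda-C/n,\qquad\lambda:=\frac{\Delta^2}{8B}\le\frac\Delta4.$$
Since $\|a\|\le1$, it follows that $R(g^\circ+\lambda a)\le R(g^\circ)-\lambda^2+C/n$.

Round $\lambda,\xi,\varphi$ towards zero to their grid. As $\mathbb E|\Theta\mathbf X|\le n$, this changes the function by at most $C/n$ in $L^1$, and hence its risk by at most $C/n$. The resulting candidate lies within $\Delta+\lambda\le2\Delta$ of $g$. ∎

*Proof of Lemma 10.* Let $g=f(\Theta\cdot)$, $g'=f'(\Theta'\cdot)$ and $G=g'-g$. Let the rows of $Q\in\mathbb R^{r\times p}$ be an orthonormal basis of the orthogonal complement of the row space of $\Theta$ within the joint row space of $\Theta$ and $\Theta'$. Then $r\le d$. If $r=0$, the midpoint of $g$ and $g'$ is a $d$-index function and serves as the candidate. So let $r\ge1$.

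Write $G=G(y,z)$ with $y=\Theta\mathbf x$ and $z=Q\mathbf x$. Note that $Q\mathbf X\sim\mathrm N(0,I_r)$ is independent of $\Theta\mathbf X$. If $|R(g)-R(g')|\ge\Delta^2/2$, or if $\Delta^2\le C'/n$ for a large constant $C'$, the better of $g,g'$ satisfies (4.1). In the remaining case we have $\langle F-g,G\rangle\ge\Delta^2/4$, as in (4.11).

We first localise $G$ in $z$. Let $\chi:\mathbb R^r\to[0,1]$ be smooth and supported in $[-1,1]^r$, with integer translates summing to one. Put $\ell=\log n$. For $b\in\mathbb Z^r$ with $|b|\le\ell^2$ define
$$\chi_b(z)=\chi(\ell z-b),\qquad H_b=\{z:b\cdot(\ell z-b)\ge-\sqrt d\,|b|\}\supseteq\operatorname{supp}\chi_b.$$
There are at most $C\ell^{2d}$ such $b$. The $\chi_b$ sum to one on $\{|z|\le\ell-\sqrt d\}$, whose complement has probability at most $C/n$.

Let $\phi_r$ be the standard normal density on $\mathbb R^r$. The Gaussian tail bound and $|b|\le\ell^2$ give
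$$\mathbb P(Q\mathbf X\in H_b)\le Ce^{-|b|^2/(2\ell^2)}\le C\min_{\operatorname{supp}\chi_b}\phi_r.\tag{4.12}$$

For $\xi\in\mathbb R^r$ set
$$c_b(y,\xi)=\frac1{(2\pi)^r}\int\chi_b(z)G(y,z)e^{-i\xi\cdot z}dz,\qquad a_{b,\xi}(\mathbf x)=\mathbb 1_{H_b}(z)\operatorname{Re}\big(c_b(y,\xi)e^{i\xi\cdot z}\big).$$
Fourier inversion gives $\chi_bG=\int a_{b,\xi}\,d\xi$. For every $\mu\in\mathbb R$, the function $g+\mu a_{b,\xi}$ depends only on the $d+2$ indices $(y,b\cdot z,\xi\cdot z)$.

We need two bounds on these functions. Independence, Plancherel's identity and (4.12) give
$$\int\|a_{b,\xi}\|^2d\xi\le C\,\mathbb P(Q\mathbf X\in H_b)\,\mathbb E\int\chi_b(z)^2G(\Theta\mathbf X,z)^2dz\le C\Delta^2.\tag{4.13}$$
Next, the Fourier measures of all the functions $G(y,\cdot)$ are dominated by one measure $\nu$. It is the sum of $B\delta_0$ and the image of $|\check f'|$ under $Q\Theta'^\top$, a map of norm at most $2\sqrt d$. By (2.1), $\nu$ has mass at most $2B$ and $\nu(|\xi|>\omega)\le C\omega^{d/2-\alpha}$. Since $\|a_{b,\xi}\|_\infty\le(|\check\chi_b|*\nu)(\xi)$ and $\check\chi$ decays rapidly,
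$$\int_{|\xi|>\omega}\|a_{b,\xi}\|_\infty\,d\xi\le C(\omega/\ell)^{d/2-\alpha}.\tag{4.14}$$

Take $\omega=\ell(2B/\Delta)^{1/\alpha}\ge1$. Use the Cauchy–Schwarz inequality and (4.13) on $\{|\xi|\le\omega\}$, and (4.14) on its complement. This yields
$$\sum_b\int\|a_{b,\xi}\|\,d\xi\le C\ell^{3d}\Delta^{1-d/(2\alpha)}.$$

Let $\Omega$ be a sufficiently large fixed power of $n$, and then let $\varrho$ be a sufficiently small fixed negative power of $n$. By (4.14) and $\Delta^2>C'/n$,
$$\sum_b\int_{|\xi|\le\Omega}\langle F-g,a_{b,\xi}\rangle\,d\xi\ge\frac{\Delta^2}8,\qquad\sum_b\int_{|\xi|\le\Omega}(\|a_{b,\xi}\|+\varrho)\,d\xi\le C\ell^{3d}\Delta^{1-d/(2\alpha)}.$$
So some $a=a_{b,\xi}$ with $|\xi|\le\Omega$ satisfies
$$\langle F-g,a\rangle\ge\lambda(\|a\|+\varrho),\qquad\lambda:=c\,\ell^{-3d}\Delta^{1+d/(2\alpha)}.$$
For $\mu=\lambda/(\|a\|+\varrho)\le n^C$ we obtain $R(g+\mu a)\le R(g)-\lambda^2$ and $\|\mu a\|\le\lambda\le C\Delta$.

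It remains to discretise. We have $|a_{b,\xi}|\le C$ and $|\nabla_\xi a_{b,\xi}|\le C(\ell+|z|)$. Rounding $(\mu,\xi)$ to a grid of mesh $n^{-C}$ therefore changes $\mu a$ by at most $1/n$ in $L^2$. Clipping $g+\mu a$ to $[-B,B]$ increases neither its risk nor its distance to $g$. Let $\mathcal C(g,g')$ consist of $g$, $g'$ and the clipped functions for all $b$ and all grid points with $0\le\mu\le n^C$ and $|\xi|\le\Omega$. This set has polynomial size, does not depend on $F$, and satisfies (4.1) with $\psi(\Delta)=\lambda^2$. ∎
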